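\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rhom}{R_{\mathrm{hom}}}
\newcommand{\Rhet}{R_{\mathrm{het}}}

\begin{document}
\title{The Round Complexity of Decentralized Differentially Private Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that train a model together without a trusted server must keep their messages differentially private. The optimal excess risk under this requirement is known for convex losses, but the number of communication rounds needed to reach it has remained open. In this work, that number is determined up to logarithmic factors whenever the dimension exceeds an explicit polynomial threshold. For $M$ nodes that each hold $n$ samples from a common distribution, we give an algorithm that needs about $\sqrt n$ times fewer rounds than the best known private method, down to a polylogarithmic floor. It works in every dimension, and each node makes one noiseless pass over its data and sends one noisy message. For losses of constant smoothness, polylogarithmically many rounds suffice as long as $M\le n$. We then prove lower bounds for all $(\epsilon,\delta)$-private protocols with polynomially small $\delta$, with no limit on message length or local computation. They show that the new algorithm is round-optimal. They also show that the saving disappears for heterogeneous nodes, where the algorithm of Gao, Lowy, Zhou and Wright is round-optimal. This answers a question posed by those authors.
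\end{abstract}

\section{Introduction}
\noindent Hospitals, banks and similar organizations often hold too few records to train a good model alone, and they are not allowed to pool their records. They can still collaborate by exchanging model updates, at two costs. Firstly, the updates have to be randomized so that they do not expose any individual, which lowers accuracy. Secondly, each exchange requires the participants to synchronize, and the number of such rounds often determines the training time.

The first cost is well understood. Lowy and Razaviyayn \cite{lowy} require all messages together to be differentially private \cite{dwork06} with respect to each record, a model they call inter-silo record-level differential privacy. They determine its optimal excess risk for convex losses when the nodes share one data distribution. Gao, Lowy, Zhou and Wright \cite{gao} attain the same risk for heterogeneous nodes, and ask how few rounds suffice. With $M$ nodes, $n$ samples per node and dimension proportional to $n$, their method takes about $(Mn)^{1/4}$ rounds for smooth losses and $(Mn)^{1/2}$ rounds for nonsmooth losses. To our knowledge these are the best known counts even for a common distribution. The exponent $1/4$ also appears in the single-epoch centralized method of \cite{choquette}.

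Whether these counts can be improved has been unknown. The bound of \cite{woodworth20}, with which \cite{gao} compares its method, covers only zero-respecting algorithms and therefore excludes methods that add noise. A rigorous lower bound for private protocols and Lipschitz losses is left as an open problem in \cite{gao}. The multi-round bounds of \cite{arjevani,lee,woodworth21} likewise restrict the operations available to a node. In the local model, where $n=1$, the need for interaction was shown for oracle-based methods in \cite{smith} and for one-round protocols in \cite{dagan}.

The methods of \cite{lowy,gao} spend a round on every gradient step. Jin, He and Dai \cite{jin} proposed a different use of a node, building on \cite{hardt,wu}. The node keeps a hidden local model, trains it without noise on samples drawn without replacement, and adds noise only when it contributes to the public global model. Gradient steps are non-expansive, so any number of hidden steps has the sensitivity of one step. That work does not study round complexity. Noise-free local updates also appear in the private gradient tracking method of \cite{maithripala}. Without privacy, local variance-reduced steps are known to save rounds \cite{lee,shamir16}.

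In this work, the idea of \cite{jin} is used to reduce the number of rounds by a factor of $\sqrt n$ for a common distribution, at the optimal risk and in linear time. The outer loop is an accelerated variance-reduced method in the style of \cite{johnson,frostig,katyusha,mig}. The obstacle is that such a method needs a public reference point of small risk, while publishing a local model adds noise in directions of high curvature. We remove the effect of this noise by adapting the localization technique of \cite{fkt} to variance-reduced steps.

We also prove that privacy alone forces the remaining rounds, and that for heterogeneous nodes it forces the full count of \cite{gao}. These lower bounds require a polynomially large dimension, and we do not settle the low-dimensional case. The hard instance combines the chains of \cite{arjevani,lee}, pointer jumping \cite{nisan,joseph}, a planted coordinate as in \cite{shamir14}, and random column biases as in tracing attacks \cite{dssuv}.

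Section~\ref{sec:prelim} collects the facts that we use, and Section~\ref{sec:problem} defines the problem. The algorithm and its guarantees are given in Section~\ref{sec:alg}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Preliminaries and Notations}\label{sec:prelim}
\noindent Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_\K$ is the projection onto a closed convex set $\K$, and $\TV$ is the total variation distance. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors.

\subsection{Convex Learning and Stochastic Gradient Descent}
\noindent Let $\W\subset\mathbb R^d$ be a closed convex set of diameter at most $D$. The loss of a model $w$ on a sample $z\in\mathcal Z$ is $f(w,z)$.

\begin{Definition}
For $\mu<\infty$, $f$ is an $(L,\mu)$-loss if every $f(\cdot,z)$ is convex with a $\mu$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla f(w,z)\|\le L$ for $w\in\W$. It is an $(L,\infty)$-loss if every $f(\cdot,z)$ is convex and $L$-Lipschitz on $\W$.
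\end{Definition}

\begin{Lemma}[\cite{nesterov,hardt}]\label{lem:basic}
Let $\varphi$ be convex with a $\mu$-Lipschitz gradient on $\mathbb R^d$. Then
\begin{equation}\label{eq:coco}
\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le 2\mu\big(\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v}\big)
\end{equation}
for all $u,v$. For $0\le\eta\le2/\mu$, the map $w\mapsto w-\eta\nabla\varphi(w)$ is non-expansive.
\end{Lemma}

Nonsmooth losses are handled by the usual Moreau envelope.

\begin{Lemma}\label{lem:moreau}
Let $f$ be an $(L,\infty)$-loss and $f_\lambda(w,z)=\min_{v\in\W}\{f(v,z)+\frac\lambda2\|v-w\|^2\}$. Then $f_\lambda$ is an $(L,\lambda)$-loss, and $f-L^2/(2\lambda)\le f_\lambda\le f$ on $\W$.
\end{Lemma}
\begin{proof}
A Moreau envelope is convex and has the $\lambda$-Lipschitz gradient $\lambda(w-v)$, where $v$ is the minimizer. For $w\in\W$, strong convexity gives $\lambda\|w-v\|^2\le f(w,z)-f(v,z)\le L\|w-v\|$, which bounds the gradient. Finally, $0\le f(w,z)-f_\lambda(w,z)\le\max_{r}(Lr-\lambda r^2/2)=L^2/(2\lambda)$.
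\end{proof}

\subsection{Differential Privacy}
\noindent Two datasets are neighbors if one is obtained from the other by replacing one sample. We fix $\epsilon,\delta\in(0,1)$ and put $\kappa=2\sqrt{\ln(1.25/\delta)}/\epsilon$.

\begin{Definition}
A randomized map $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{Definition}

\begin{theorem}[Gaussian mechanism \cite{dworkroth}]\label{thm:gauss}
If a vector-valued function changes by at most $\Delta$ in norm between neighbors, then releasing it with added noise $\mathcal N(0,\kappa^2\Delta^2I)$ is $(\epsilon,\delta)$-differentially private.
\end{theorem}

\section{Problem Formulation}\label{sec:problem}
\noindent There are $M$ nodes. Node $m$ holds a dataset $S_m$ of $n$ samples from an unknown distribution $\mathcal P_m$, and all samples are independent. The objective is
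\[
F(w)=\frac1M\sum_{m=1}^M\E_{z\sim\mathcal P_m}f(w,z),
\]
and $w^*$ denotes a minimizer over $\W$. The problem is \emph{homogeneous} if all $\mathcal P_m$ are equal, and \emph{heterogeneous} if they may be arbitrary.

In each round of a protocol, every node broadcasts a possibly empty message. The message may depend on the node's dataset, its random coins and all messages of earlier rounds. The output $\hat w\in\W$ is a function of the transcript, and its excess risk is $\E F(\hat w)-F(w^*)$. Following \cite{lowy}, a protocol is \emph{private} if its transcript is an $(\epsilon,\delta)$-differentially private function of $(S_1,\dots,S_M)$. Message length and local computation are unrestricted, so one round would suffice without privacy.

The benchmark for accuracy is
\begin{equation}
\alpha_*=LD\Big(\frac1{\sqrt{Mn}}+\frac{\kappa\sqrt d}{n\sqrt M}\Big).
\end{equation}
For $\delta=o(1/(Mn))$, the risk $\min\{\alpha_*,LD\}$ is shown in \cite{lowy} to be optimal up to logarithmic factors among sequentially interactive and compositional protocols. We ask how many rounds a private protocol needs to reach a risk $\alpha\ge\alpha_*$. The answer is expressed through
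\begin{equation}
\bar\mu=\min\Big\{\mu,\frac{L^2}\alpha\Big\},\qquad
\Rhet(\alpha)=\sqrt{\frac{\bar\mu D^2}{\alpha}},\qquad
\Rhom(\alpha)=\sqrt{\frac{\bar\mu D^2}{n\alpha}}.
\end{equation}
Note that $\Rhom(\alpha)\le LD/(\alpha\sqrt n)\le\sqrt M$. In this notation, the best earlier result reads as follows.

\begin{theorem}[{\cite[Theorem 2.1 and Section 3.1]{gao}}]\label{thm:gao}
For $(L,\mu)$-losses with $\mu\le\infty$, the heterogeneous problem has a private protocol with excess risk $\tilde O(\alpha_*)$ and $\tilde O(1+\Rhet(\alpha_*))$ rounds.
\end{theorem}

\section{Variance Reduction based Decentralized Differentially Private SGD}\label{sec:alg}
\noindent This section treats the homogeneous problem. Algorithm~\ref{alg:main} maintains a global model $w^G_t$ and an auxiliary point $x_t$, both computable from the transcript. Nodes are called in a fixed order, and no node is called twice. In contrast to \cite{jin}, the schedule does not depend on the data, so the timing of a message reveals nothing.

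A stage has three parts. Firstly, a group of nodes estimates the gradient at the global model. Secondly, another group runs Algorithm~\ref{alg:local}, a noiseless pass of stochastic gradient descent (SGD) that uses this estimate to reduce its variance. Thirdly, smaller and smaller groups repeat the pass with shrinking step sizes. Each of these groups repairs the damage done by the noise of the previous group, and adds less noise of its own. Before each repetition, the starting point is averaged with the global model. In the analysis, this averaging pays for the variance of the local steps.

\begin{algorithm}[t]
\caption{Variance Reduction based Decentralized Differentially Private SGD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $w_0^G=x_0\in\W$, positive integers $T,J,b$, step size $\eta$.
\STATE Put $\eta_j=4^{-j}\eta$, $\gamma_j=4^{-j}/2$, $b_j=\lceil2^{-j}b\rceil$ and $\theta=\prod_{j=1}^J(1-\gamma_j)$.
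\FOR{$t=1,\dots,2T$}
\STATE Put $\rho_t=2/\max\{5,\,t-T+4\}$, $\tau=\rho_t/\theta$ and $a=w^G_{t-1}$.
\STATE Put $\K=(1-\tau)a+\tau\W$ and $y_0=(1-\tau)a+\tau x_{t-1}$.
\STATE (One round.) Each of $b$ unused nodes $m$ broadcasts $\frac1n\sum_{z\in S_m}\nabla f(a,z)+\mathcal N(0,(2L\kappa/n)^2I_d)$. Let $g$ be the average of these messages.
\FOR{$j=0,\dots,J$}
\STATE (One round.) Each of $b_j$ unused nodes runs Algorithm~\ref{alg:local} with input $(a,g,y_j,\eta_j,\K)$. Let $(p_j,q_j)$ be the average of their messages.
\STATE Put $y_{j+1}=\gamma_{j+1}a+(1-\gamma_{j+1})\Pi_\K(p_j)$.
\ENDFOR
\STATE Put $w^G_t=\Pi_\K(p_J)$ and $x_t=\big(\Pi_\K(q_0)-(1-\tau)a\big)/\tau$.
\ENDFOR
\STATE Output $w^G_{2T}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Local Pass with input $(a,g,y,\eta,\K)$ for node $m$ with samples $z_1,\dots,z_n$}\label{alg:local}
\begin{algorithmic}[1]
\STATE Put $w_0^{L_m}=y$.
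\FOR{$i=1,\dots,n$}
\STATE $w_i^{L_m}=\Pi_\K\Big(w_{i-1}^{L_m}-\eta\big[\nabla f(w_{i-1}^{L_m},z_i)-\nabla f(a,z_i)+g\big]\Big)$.
\ENDFOR
\STATE Put $\bar w^{L_m}=\frac1n\sum_{i=1}^nw_i^{L_m}$ and broadcast $(\bar w^{L_m},w_n^{L_m})+\mathcal N(0,(6\eta L\kappa)^2I_{2d})$.
\end{algorithmic}
\end{algorithm}

Since $\theta\ge1-\sum_{j\ge1}\gamma_j=5/6$, we always have $\tau\le1/2$. By induction, $a,y_j\in\K\subseteq\W$ and $x_t\in\W$. The first part of the next lemma is the sensitivity argument of \cite{jin,wu}, applied to variance-reduced steps. The second part will control the error in $g$.

\begin{Lemma}\label{lem:sens}
Let $f$ be an $(L,\mu)$-loss, $\eta\le2/\mu$ and $a,y,y'\in\K\subseteq\W$. In Algorithm~\ref{alg:local},
\begin{enumerate}
\item[(i)] replacing one sample moves every iterate by at most $4\eta L$;
\item[(ii)] replacing $(y,g)$ by $(y',g')$ moves every iterate by at most $\|y-y'\|+n\eta\|g-g'\|$.
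\end{enumerate}
\end{Lemma}
\begin{proof}
The proof is in Appendix~\ref{app:privacy}.
\end{proof}

\begin{theorem}\label{thm:privacy}
For an $(L,\mu)$-loss and $\eta\le2/\mu$, Algorithm~\ref{alg:main} is private.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:privacy}.
\end{proof}

In the following convergence bound, the smoothness enters only through $\mu/n$.

\begin{theorem}\label{thm:upper}
Consider the homogeneous problem with an $(L,\mu)$-loss, $\mu<\infty$. Let $J=\lceil\log_8(Mn)\rceil$, and let $T\ge1$ satisfy $8T(J+1)\le M$. Choose
\[
b=\Big\lfloor\frac M{8T}\Big\rfloor,\qquad
\sigma^2=\frac{L^2}b\Big(\frac1n+\frac{\kappa^2d}{n^2}\Big),\qquad
\eta=\min\Big\{\frac1{4\mu},\frac D{9n\sigma T^{3/2}}\Big\}.
\]
Then Algorithm~\ref{alg:main} calls at most $M$ nodes, takes $2T(J+2)$ rounds, and satisfies
\begin{equation}\label{eq:upper}
\E F(w^G_{2T})-F(w^*)\le\Big(\frac35\Big)^TLD+\frac{28\mu D^2}{nT^2}+484\,\alpha_*.
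\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{Corollary}\label{cor:upper}
Consider the homogeneous problem with $\mu\le\infty$, and put $\Lambda=\ln(2Mn)$. There is a universal constant $C_0$ with the following property. If $M\ge C_0\Lambda^2$, then for every $\alpha\ge\alpha_*$ some private protocol has excess risk $O(\alpha)$ and takes
\[
O\big(\Lambda^2+\Lambda\,\Rhom(\alpha)\big)
\]
rounds. If $M<C_0\Lambda^2$, then some private protocol has excess risk $O(\Lambda\alpha_*)$ and takes $O(\Lambda^2)$ rounds.
\end{Corollary}
\begin{proof}
The proof is in Appendix~\ref{app:cor}.
\end{proof}

\begin{Remark}
In Algorithm~\ref{alg:main}, a node evaluates at most $2n$ gradients and sends at most two vectors. When $\mu>L^2/\alpha$, these are gradients of the Moreau envelope, and each costs one proximal computation. There is no conflict with the lower bound of \cite{woodworth21}. That bound concerns a general stochastic gradient oracle, whereas here each sample is a smooth convex loss that is evaluated at two points.
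\end{Remark}

\section{Lower Bound Results}\label{sec:lower}
\noindent This section shows that no private protocol does substantially better. In the hard instance, the minimizer encodes a sequence of secret signs. Each sign is stored in a large random table, at the address formed by the preceding signs. A node that does not know the address cannot single out the relevant entry, and privacy prevents it from conveying more than a negligible fraction of the table. Each round therefore uncovers only logarithmically many further signs.

\begin{theorem}\label{thm:lower}
Let $R\ge1$, $\ell=4\lceil40\ln(4MnR)\rceil$ and $K=(R+1)\ell$. Suppose that
\begin{equation}\label{eq:cond}
d\ge180K^3\ell\qquad\text{and}\qquad\delta\le\frac1{64MnR^3\ell}.
\end{equation}
Let $L,D>0$ and $0<\mu\le\infty$. In each case below, there are a set $\W$ and an $(L,\mu)$-loss for which every private $R$-round protocol has at least the stated excess risk on some data distributions. Here $c_0>0$ is a universal constant.
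\begin{enumerate}
\item[(a)] For the homogeneous problem,
\[
\frac{c_0}{\ell^4}\min\Big\{\frac{\mu D^2}{nR^2},\ \frac{LD}{\sqrt n\,R},\ \frac{LD\sqrt d}{nR^2}\Big\}.
\]
\item[(b)] For the heterogeneous problem with $M\ge4$,
\[
\frac{c_0}{\ell^2}\min\Big\{\frac{\mu D^2}{R^2},\ \frac{LD}{R}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{Corollary}\label{cor:tight}
The worst-case number of rounds needed by a private protocol is as follows.
\begin{enumerate}
\item[(a)] For homogeneous nodes and excess risk $\tilde O(\alpha)$ with $\alpha\ge\alpha_*$, it is $\tilde\Theta(1+\Rhom(\alpha))$, provided that $\bar\mu\le L\sqrt d/D$ and \eqref{eq:cond} holds for $R=\lceil\Rhom(\alpha)\rceil$.
\item[(b)] For $M\ge4$ heterogeneous nodes and excess risk $\tilde O(\alpha_*)$, it is $\tilde\Theta(1+\Rhet(\alpha_*))$, provided that \eqref{eq:cond} holds for $R=\lceil\Rhet(\alpha_*)\rceil$.
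\end{enumerate}
\end{Corollary}
\begin{proof}
The upper bounds are Corollary~\ref{cor:upper} and Theorem~\ref{thm:gao}. Condition \eqref{eq:cond} remains true for every smaller $R$, and in this range $\ell=O(\Lambda)$. Solving the bounds of Theorem~\ref{thm:lower} for $R$ gives $R^2=\tilde\Omega\big(\min\{\bar\mu,L\sqrt d/D\}\,D^2/(n\alpha)\big)$ in case (a), and $R=\tilde\Omega(\Rhet(\alpha_*))$ in case (b).
\end{proof}

\begin{Remark}
Both round counts are at most $\sqrt{Mn}$, so the condition on $\delta$ holds if $\delta\le(Mn)^{-3}$ and $Mn$ is large. In the comparisons below, $\delta=(Mn)^{-3}$, the parameters $L$ and $D$ are constant, and logarithmic factors are dropped.
\end{Remark}

\subsection{The Impact of the Number of Nodes}
\noindent Table~\ref{tab} compares the known methods in the regime $d=\Theta(n)$, $\epsilon=\Theta(1)$ used in \cite{gao}. For $\mu=\Theta(1)$, the number of rounds is polylogarithmic until $M$ exceeds $n$, and then grows as $(M/n)^{1/4}$. By Corollary~\ref{cor:tight}, this is optimal for all $M$ up to $n^{7/3}$.

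For nonsmooth losses, the matching lower bound needs $d\ge1/\alpha^2$. For example, if $M=n$ and $d=n^{3/2}$, the optimal count is $n^{1/4}$, against $n^{3/4}$ in Theorem~\ref{thm:gao}. We do not prove that the nonsmooth entry $M^{1/2}$ of the table is optimal at $d=\Theta(n)$.

\begin{table}[t]
\centering
\caption{The Cost of Reaching the Optimal Risk with Homogeneous Nodes}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Rounds, $\mu=\Theta(1)$ & Rounds, $\mu=\infty$ & Gradients, $\mu=\Theta(1)$\\ \hline
Lowy and Razaviyayn \cite{lowy} & $Mn$ & $Mn$ & $M^2n+(Mn)^{3/2}$\\ \hline
Gao et al.\ \cite{gao} & $(Mn)^{1/4}$ & $(Mn)^{1/2}$ & $M^{5/4}n^{1/4}+(Mn)^{9/8}$\\ \hline
Algorithm~\ref{alg:main} & $1+(M/n)^{1/4}$ & $M^{1/2}$ & $Mn$\\ \hline
\end{tabular}
\end{table}

\subsection{The Impact of Data Heterogeneity}
\noindent Let $\epsilon=\Theta(1)$ again. For heterogeneous nodes with $\mu=\Theta(1)$ and $d=\Theta(n)$, the count $(Mn)^{1/4}$ of \cite{gao} is optimal for $4\le M\le n^{1/3}$. Homogeneous nodes need only polylogarithmically many rounds for the same parameters. For nonsmooth losses, the count of \cite{gao} is optimal once $d\ge n^{6/5}M^{3/5}$.

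Additional data barely helps heterogeneous nodes, since $M$ and $n$ enter Theorem~\ref{thm:lower}(b) only through $\ell$. Under \eqref{eq:cond}, reaching a risk $\alpha$ in $R\le\Rhet(\alpha)$ rounds requires $\ln(4MnR)=\Omega\big(\sqrt{\Rhet(\alpha)/R}\big)$.

\section{Conclusions and Future Works}\label{sec:conclusion}
\noindent The number of rounds needed for private convex learning without a trusted server has been determined, up to logarithmic factors and in sufficiently high dimension. Hidden noiseless local passes save a factor of $\sqrt n$ when the nodes share a distribution. No private protocol saves more, and none improves on \cite{gao} for heterogeneous nodes. The round complexity below the dimension thresholds of Corollary~\ref{cor:tight} remains open, as do the exact logarithmic factors and the case of distributions that are similar but not equal.

\appendices

\section{Proof of Lemma~\ref{lem:sens} and Theorem~\ref{thm:privacy}}\label{app:privacy}
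\begin{proof}
A local step is a gradient step, followed by a translation and a projection. By Lemma~\ref{lem:basic}, it is non-expansive in the current iterate. If only the $i$-th sample is replaced, the two runs agree before step $i$. At that step their directions differ by at most $4L$, and later steps do not increase the distance. This proves (i). If $(y,g)$ is replaced, the initial distance is $\|y-y'\|$, and each step adds at most $\eta\|g-g'\|$. This proves (ii).

By (i), the pair $(\bar w^{L_m},w_n^{L_m})$ has sensitivity at most $4\sqrt2\,\eta L\le6\eta L$. An average of $n$ gradients has sensitivity at most $2L/n$. Hence, by Theorem~\ref{thm:gauss}, the single message of node $m$ is $(\epsilon,\delta)$-differentially private for every value of the earlier transcript. Earlier messages, and other messages of the same round, do not depend on $S_m$. Later messages depend on $S_m$ only through this message. The whole transcript is therefore private.
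\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\noindent We analyze one local pass, then one stage, and then the whole algorithm.

\begin{Lemma}\label{lem:pass}
Fix the input of Algorithm~\ref{alg:local}, with $\eta\le1/(2\mu)$, and put $G(w)=F(w)+\ip{g-\nabla F(a)}{w}$. Fix $\gamma\in[2\eta\mu,1]$ and a point $v$ such that $u=\gamma a+(1-\gamma)v\in\K$. Then, in expectation over the node's samples,
\[
\E G(\bar w^{L_m})-G(a)\le(1-\gamma)\big(G(v)-G(a)\big)+\frac{\|y-u\|^2-\E\|w_n^{L_m}-u\|^2}{2\eta n}.
\]
\end{Lemma}
\begin{proof}
Write $w=w_{i-1}^{L_m}$ and $w^+=w_i^{L_m}$, and write the direction of step $i$ as $\nabla G(w)+\xi$. The sample $z_i$ has not been used before, so $\xi$ has conditional mean zero. By \eqref{eq:coco}, its conditional second moment is at most
\[
\E_z\|\nabla f(w,z)-\nabla f(a,z)\|^2\le2\mu\mathcal B,\qquad\text{where }\mathcal B=G(a)-G(w)-\ip{\nabla G(w)}{a-w}\ge0.
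\]
The optimality condition of the projection gives
\[
\ip{\nabla G(w)+\xi}{w^+-u}\le\frac{\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2}{2\eta}.
\]
Smoothness and $\mu\le1/(2\eta)$ give $G(w^+)\le G(w)+\ip{\nabla G(w)}{w^+-w}+\|w^+-w\|^2/(4\eta)$. In addition, $-\ip\xi{w^+-w}\le\eta\|\xi\|^2+\|w^+-w\|^2/(4\eta)$. Combining the three inequalities yields
\[
G(w^+)\le G(w)+\ip{\nabla G(w)}{u-w}+\frac{\|w-u\|^2-\|w^+-u\|^2}{2\eta}+\eta\|\xi\|^2-\ip\xi{w-u}.
\]
By the definition of $u$ and convexity, the first two terms on the right sum to at most $\gamma(G(a)-\mathcal B)+(1-\gamma)G(v)$. In conditional expectation, the last term vanishes and $\eta\|\xi\|^2$ contributes at most $2\eta\mu\mathcal B\le\gamma\mathcal B$. Averaging over $i$ and applying Jensen's inequality proves the claim.
\end{proof}

Put $h=\eta n$, $\Delta_t=\E F(w_t^G)-F(w^*)$ and $r_t=\E\|x_t-w^*\|^2$.

\begin{Lemma}\label{lem:stage}
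With the parameters of Theorem~\ref{thm:upper}, every stage satisfies
\begin{equation}\label{eq:stage}
\Delta_t\le(1-\rho_t)\Delta_{t-1}+\frac{\rho_t^2}{2\theta h}(r_{t-1}-r_t)+174h\sigma^2.
\end{equation}
\end{Lemma}
\begin{proof}
Condition on the earlier stages. The error $e=g-\nabla F(a)$ has mean zero and $\E\|e\|^2\le4\sigma^2$. Write $p_j=\bar p_j+\zeta_j$, where $\bar p_j\in\K$ is the average of the noiseless vectors $\bar w^{L_m}$ and $\zeta_j$ is the averaged Gaussian noise. Then
\begin{equation}\label{eq:noise}
\E\|\zeta_j\|^2=\frac{36\eta_j^2L^2\kappa^2d}{b_j}\le36\cdot8^{-j}h^2\sigma^2,
\end{equation}
and the same bound holds for the noise in $q_j$. For the moment, condition also on $g$, and let $G=F+\ip e\cdot$.

For $j=0$, apply Lemma~\ref{lem:pass} with $v=w^*$ and $\gamma=1-\tau\ge1/2\ge2\eta\mu$. Here $\|y_0-u\|=\tau\|x_{t-1}-w^*\|$. The noise is independent and centered, so non-expansiveness of $\Pi_\K$ and convexity of the squared norm give
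\[
\tau^2\E\|x_t-w^*\|^2=\E\|\Pi_\K(q_0)-u\|^2\le\E\|w_n^{L_m}-u\|^2+36h^2\sigma^2.
\]
Jensen's inequality over the nodes of the group now yields
\[
\E G(\bar p_0)-G(a)\le\tau\big(G(w^*)-G(a)\big)+\frac{\tau^2}{2h}\big(\|x_{t-1}-w^*\|^2-\E\|x_t-w^*\|^2\big)+18h\sigma^2.
\]

For $j\ge1$, the samples of group $j$ are independent of $(\bar p_{j-1},\zeta_{j-1})$. Apply Lemma~\ref{lem:pass} conditionally, with $v=\bar p_{j-1}$ and $\gamma=\gamma_j\ge2\eta_j\mu$. Here $\|y_j-u\|\le\|\zeta_{j-1}\|$, so \eqref{eq:noise} gives
\[
\E G(\bar p_j)-G(a)\le(1-\gamma_j)\big(\E G(\bar p_{j-1})-G(a)\big)+144\cdot2^{-j}h\sigma^2.
\]
Chaining these bounds and using $\theta\tau=\rho_t$, we obtain
\begin{equation}\label{eq:chain}
\E G(\bar p_J)-G(a)\le\rho_t\big(G(w^*)-G(a)\big)+\frac{\rho_t^2}{2\theta h}\big(\|x_{t-1}-w^*\|^2-\E\|x_t-w^*\|^2\big)+162h\sigma^2.
\end{equation}

Now average over $g$. The terms $\ip ea$ and $\ip e{w^*}$ have mean zero. Let $\bar p_J^\circ$ be the value of $\bar p_J$ obtained when $g$ is replaced by $\nabla F(a)$, with the same local samples and noises. It is independent of $e$. Since $y_{j+1}$ is a non-expansive function of $p_j$, Lemma~\ref{lem:sens}(ii) gives $\|\bar p_J-\bar p_J^\circ\|\le\sum_jn\eta_j\|e\|\le\frac43h\|e\|$. Therefore
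\[
-\E\ip e{\bar p_J}=-\E\ip e{\bar p_J-\bar p_J^\circ}\le\tfrac43h\,\E\|e\|^2\le6h\sigma^2.
\]
Finally, $8^{-J/2}L\le L/\sqrt{Mn}\le\sigma$, so \eqref{eq:noise} gives $\E F(w_t^G)-\E F(\bar p_J)\le L\,\E\|\zeta_J\|\le6h\sigma^2$. Adding these two errors to \eqref{eq:chain} and averaging over the earlier stages proves \eqref{eq:stage}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A stage takes $J+2$ rounds and calls at most $3b+J+1\le4b$ nodes. In total, at most $8Tb\le M$ nodes are called.

Put $\nu=174h\sigma^2$. In the first $T$ stages, $\rho_t=2/5$. Using $\Delta_0\le LD$, $0\le r_t\le D^2$ and $\theta\ge5/6$ in \eqref{eq:stage}, we get
\[
\Delta_T\le(3/5)^TLD+\frac{D^2}{4h}+\frac52\nu.
\]
For $t=T+s$ with $1\le s\le T$, we have $\rho_t=2/(s+4)$. Multiply \eqref{eq:stage} by $(s+4)^2$ and use $(s+4)(s+2)\le(s+3)^2$:
\[
(s+4)^2\Delta_{T+s}\le(s+3)^2\Delta_{T+s-1}+\frac2{\theta h}(r_{T+s-1}-r_{T+s})+(s+4)^2\nu.
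\]
Summing over $s$ gives $(T+4)^2\Delta_{2T}\le16\Delta_T+2D^2/(\theta h)+T(T+4)^2\nu$. Hence
\[
\Delta_{2T}\le\Big(\frac35\Big)^TLD+\frac{7D^2}{hT^2}+522Th\sigma^2
\le\Big(\frac35\Big)^TLD+\frac{28\mu D^2}{nT^2}+\frac{121D\sigma}{\sqrt T},
\]
where the last step uses $h=\min\{n/(4\mu),D/(9\sigma T^{3/2})\}$. Since $b\ge M/(16T)$, we have $D\sigma/\sqrt T\le4\alpha_*$, and \eqref{eq:upper} follows.
\end{proof}

\section{Proof of Corollary~\ref{cor:upper}}\label{app:cor}
\begin{proof}
If $\mu>L^2/\alpha$, replace $f$ by its envelope with $\lambda=L^2/\alpha$. By Lemma~\ref{lem:moreau}, this costs at most $\alpha/2$ in excess risk. We may thus assume that $f$ is an $(L,\bar\mu)$-loss.

Take $T=\lceil\Lambda+\Rhom(\alpha)\rceil\le\Lambda+\sqrt M+1$. If $C_0$ is large enough, $M\ge C_0\Lambda^2$ implies $8T(J+1)\le M$. Since $\ln(5/3)>1/2$, the first term of \eqref{eq:upper} is at most $LD/\sqrt{Mn}\le\alpha$. The second is at most $28\alpha$. This proves the first claim.

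If $M<C_0\Lambda^2$, put $v=\lceil C_0\Lambda^2/M\rceil$, so that $Mv\le2C_0\Lambda^2$. If $n<v$, then $Mn\le2C_0\Lambda^2$, so $Mn$ is bounded by a constant and any fixed output has risk $O(\alpha_*)$. Otherwise, let each node simulate $v$ nodes with disjoint sets of $\lfloor n/v\rfloor$ samples. This preserves privacy and multiplies $\alpha_*$ by at most $2\sqrt v=O(\Lambda)$. The first claim applies to the $Mv$ simulated nodes and gives $O(\Lambda^2+\Lambda\sqrt{Mv})=O(\Lambda^2)$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\noindent We construct a fixed loss and random data distributions, and bound the average excess risk from below. Some realization of the distributions then satisfies the bound. Messages are written as discrete variables. This is only notation: the sample space below is finite, so general messages have densities with respect to the sum of their conditional laws over all datasets, and sums become integrals.

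\subsection{The Loss Function}
\noindent Let $\mathcal U=\{\pm1\}^\ell$ be the set of \emph{addresses}, and put $\omega=1/(8K)$ and $q=180K^2\ell$. There are unit vectors $\phi(u)\in\mathbb R^q$, $u\in\mathcal U$, with
\begin{equation}\label{eq:code}
|\ip{\phi(u)}{\phi(u')}|\le\omega\qquad\text{for all }u\ne u'.
\end{equation}
Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $4^\ell e^{-q\omega^2/2}<1$.

Put $C=\lfloor d/(Kq)\rfloor\ge1$, $N=CK$ and $A=D/(2\sqrt N)$. A model consists of blocks $w_{c,k}\in\mathbb R^q$, indexed by a \emph{chain} $c\in\{1,\dots,C\}$ and a \emph{level} $k\in\{1,\dots,K\}$. Let $\W$ be the set on which every block has norm at most $A$ and the leftover coordinates are zero. Its diameter is $D$. We also define the constant $w_{c,0}=A\phi(1,\dots,1)$.

A \emph{table} is a function $B:\mathcal U\to\{\pm1\}$. Let $u^B$ be the address obtained from $u$ by deleting its first sign and appending $B(u)$. For the \emph{link} $(c,k)$, define
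\[
V_{c,k}(w,B)=\max_{u\in\mathcal U}\Big[\ip{\phi(u)}{w_{c,k-1}}-\ip{\phi(u^B)}{w_{c,k}}-2\omega A\Big]_+.
\]
This is a convex, $\sqrt2$-Lipschitz function of the blocks involved.

Put $P=n(\ell+1)$ in case (a) and $P=4$ in case (b). The \emph{type} of link $(c,k)$ is $(c-1)K+k$ modulo $P$. Links of the same type involve disjoint blocks. Exactly $P'=\min\{P,N\}$ types contain a link, and each contains at most $\lceil N/P\rceil\le2N/P'$ links.

A sample $z$ consists of a type and one arbitrary table $B_{c,k}$ for each link of that type. The function
\[
\psi(w,z)=\frac12\sqrt{\frac{P'}N}\sum_{(c,k)\text{ of the type of }z}V_{c,k}(w,B_{c,k})
\]
is convex, nonnegative and $1$-Lipschitz in $w$. Its zero set $\mathcal C_z\subseteq\mathbb R^d$ is nonempty, because the links can be satisfied separately: use zero blocks if $k\ge2$, and $w_{c,1}=A\phi((1,\dots,1)^{B_{c,1}})$ if $k=1$. Define
\[
f(w,z)=H\big(\mathrm{dist}(w,\mathcal C_z)\big),\qquad H(r)=\max_{0\le\lambda\le L}\Big(\lambda r-\frac{\lambda^2}{2\mu}\Big).
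\]
This equals $L\,\mathrm{dist}(\cdot,\mathcal C_z)$ if $\mu=\infty$, and is the Moreau envelope of that function over $\mathbb R^d$ otherwise. It is therefore an $(L,\mu)$-loss. The function $H$ is convex and nondecreasing, and
\begin{equation}\label{eq:huber}
f(w,z)\ge H(\psi(w,z)),\qquad H(r)\ge\tfrac12\min\{Lr,\mu r^2\}\quad(r\ge0).
\end{equation}

\subsection{The Data Distributions}
\noindent Draw independent uniform signs $s_{c,k}$ for $1\le k\le K$, and put $s_{c,k}=1$ for $k\le0$. Let $u_{c,k}=(s_{c,k-\ell+1},\dots,s_{c,k})$. A table $B$ for link $(c,k)$ is \emph{planted} if $B(u_{c,k-1})=s_{c,k}$, or equivalently $u_{c,k-1}^B=u_{c,k}$.

\textbf{Case (a).} A sample has a uniform type, and its tables are independent and uniform among the planted tables. Given the signs, this is one distribution shared by all nodes.

\textbf{Case (b).} All samples of node $m$ have type $m$ modulo $4$. For each node, each link of its type and each address $u$, independently draw a bias $\vartheta(u)$. With probability $1/3$ each, the bias is $+1$, is $-1$, or is uniform on $[-1,1]$. For link $(c,k)$, then overwrite $\vartheta(u_{c,k-1})$ by $s_{c,k}$. Under $\mathcal P_m$, all table entries are independent signs with these means.

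In both cases every table is planted, and every type has weight at least $1/(2P)$ in $F$. Consider the point $w^*_{c,k}=A\phi(u_{c,k})$. In the definition of $V_{c,k}$, the address $u_{c,k-1}$ gives $A-A-2\omega A<0$. By \eqref{eq:code}, every other address gives at most $\omega A+\omega A-2\omega A=0$. Hence $F(w^*)=0$, and $w^*$ is a minimizer.

\subsection{The Information Sent by One Node}
\noindent Fix a chain $c$ and drop it from the notation. We condition on the types of all samples and on everything that belongs to other chains. Expectations of total variation distances are taken over these variables and over $s=(s_1,\dots,s_K)$.

Divide the tables that a node holds for this chain into \emph{slots}. In case (a), each table is a slot, and we put $n'=1$. In case (b), the $n$ tables for one link form a slot, and we put $n'=n$. The \emph{column} of a slot at address $u$ is the vector of its $n'$ entries at $u$. Let $U_j$ be the uniform distribution on columns with exactly $j$ plus signs. A uniform bias makes the number of plus signs uniform, so an unplanted column has the distribution
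\begin{equation}\label{eq:null}
\frac13U_0+\frac13U_{n'}+\frac1{3(n'+1)}\sum_{j=0}^{n'}U_j.
\end{equation}
For $n'=1$ this is a uniform sign, so \eqref{eq:null} covers both cases.

Call a slot \emph{null} if all its columns are independent with distribution \eqref{eq:null}. In a planted slot of level $k$, the column at $u_{k-1}$ is instead constant and equal to $s_k$. The distribution of a planted slot is pointwise at most $3$ times that of a null slot. Given $s$, all slots of all nodes are independent.

We say that a node is \emph{cut at $a$} if its slots of level at most $a$ are planted and the rest are null. Its data distribution then depends on $s$ only through $s_1,\dots,s_a$. The true data are cut at $K$.

\begin{Lemma}\label{lem:node}
Let $Q$ be an $(\epsilon,\delta)$-differentially private mechanism applied to the slots of one node. It may depend on the conditioned variables and on $s_1,\dots,s_a$, but not on later signs. Let $Q^k$ be its output distribution when the node is cut at $k$. For all $a+\ell\le k'\le K$,
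\[
\E\,\TV(Q^{k'},Q^{a+\ell})\le\beta:=nK\big(\delta+15n^2(3/4)^{\ell/4}\big).
\]
\end{Lemma}
\begin{proof}
Plant the slots of levels $a+\ell+1,\dots,k'$ one at a time, in order of level. Consider one such slot, of level $k$, with tables $B_1,\dots,B_{n'}$. Condition on $s_1,\dots,s_{k-\ell-1}$. This fixes $Q$, while the address $u=u_{k-1}$ remains uniform.

Let $X$ denote the node's other slots, and let $g$ be the number of them with level in $[k-\ell,k]$. These $g$ slots are the only ones whose distribution can depend on the remaining signs. The distribution of $X$ is thus pointwise at most $3^g$ times the distribution in which they are null, and the latter does not depend on the remaining signs.

\emph{Reduction to one entry.} Planting changes the column at $u$ from a mixture of the $U_j$ to $U_0$ or $U_{n'}$. By the triangle inequality, its effect on the output is at most the sum of the effects of the $n'$ changes $U_j\to U_{j+1}$. Such a change can be realized as follows. Choose $i$ uniformly, give the other $n'-1$ entries of the column exactly $j$ plus signs in uniform positions, and switch $B_i(u)$ from $-1$ to $+1$.

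Fix $i$ and $j$, and let $B_{-i}$ denote the other tables of the slot. Under \eqref{eq:null}, the other $n'-1$ entries have $j$ plus signs with probability at least $1/(3n')$. The distribution of $(X,B_{-i})$ is therefore pointwise at most $3^g\cdot3n'$ times a \emph{reference distribution}, in which $B_{-i}$ and the $g$ slots are null. The reference distribution does not depend on the remaining signs.

\emph{Use of privacy.} Fix $(X,B_{-i})$. Let $Q(y\mid B_i)$ be the probability of output $y$, and let $\bar Q(y)$ be its value when $B_i$ is the all-ones table. Put
\[
Q^\flat(y\mid B_i)=\min\{Q(y\mid B_i),\,e^\epsilon\bar Q(y)\}.
\]
The table $B_i$ is part of one sample, so privacy gives $\sum_y(Q-Q^\flat)(y\mid B_i)\le\delta$ for every $B_i$.

In a null slot, conditionally on $B_{-i}$, the entries $B_i(v)$, $v\in\mathcal U$, are independent. Let $p_v$ be the conditional probability that $B_i(v)=1$. It depends only on the number of plus signs among the other entries of that column. Each possible pair of such a number and a value of $B_i(v)$ has probability at least $\frac1{3(n'+1)}\cdot\frac1{n'}$ under \eqref{eq:null}. Hence $\min\{p_v,1-p_v\}\ge1/(6n'^2)$, and $p_v(1-p_v)\ge1/(12n'^2)$.

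With expectations under this conditional product distribution, define
\[
I_v(y)=\E[Q^\flat(y\mid B_i)\mid B_i(v)=1]-\E[Q^\flat(y\mid B_i)\mid B_i(v)=-1].
\]
Given $(X,B_{-i})$, switching $B_i(u)$ changes the output distribution by at most $\delta+\frac12\sum_y|I_u(y)|$ in total variation. The standardized entries of $B_i$ are orthonormal, and the coefficient of $Q^\flat(y\mid\cdot)$ on entry $v$ is $\sqrt{p_v(1-p_v)}\,I_v(y)$. Bessel's inequality, used as in statistical query lower bounds \cite{klnrs}, gives
\[
\sum_{v\in\mathcal U}p_v(1-p_v)I_v(y)^2\le e^{2\epsilon}\bar Q(y)^2.
\]
By the Cauchy--Schwarz inequality and $\epsilon<1$, for every $(X,B_{-i})$,
\begin{equation}\label{eq:bessel}
2^{-\ell}\sum_{v\in\mathcal U}\sum_y|I_v(y)|\le\sqrt{12}\,e\,n'\,2^{-\ell/2}\le10n'2^{-\ell/2}.
\end{equation}

\emph{Summation.} Bound the expectation of $\sum_y|I_u(y)|$ by passing to the reference distribution, and then average over the uniform address $u$ using \eqref{eq:bessel}. One change $U_j\to U_{j+1}$ then costs at most $\delta+15n'^2\,3^g\,2^{-\ell/2}$ in expectation.

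In case (b), there are at most $K$ slots with $n$ changes each, and $g\le\ell/4$. In case (a), there is at most one change for each of the $nK$ pairs of a sample and a level. A sample has at most one table in any $\ell+1$ consecutive levels, and has one with probability at most $1/n$. Thus $g$ counts only tables of other samples, and averaging over the types gives $\E3^g\le(1+2/n)^n\le e^2\le3^{\ell/4}$. Since $3^{\ell/4}2^{-\ell/2}=(3/4)^{\ell/4}$, the total is at most $\beta$ in both cases.
\end{proof}

\subsection{The Information Sent in $R$ Rounds}
\begin{Lemma}\label{lem:rounds}
For $0\le j\le R+1$, let $\mathbb P^j$ be the distribution of the transcript of a private $R$-round protocol when all nodes are cut at $j\ell$. Then $\E\,\TV(\mathbb P^{R+1},\mathbb P^R)\le1/8$.
\end{Lemma}
\begin{proof}
Fix $s$. Let $\pi_r$ denote the first $r$ rounds, and let $y_{m,r}$ be the message of node $m$ in round $r$. Suppose that node $m$ is cut at $j\ell$ and is fed the messages of the other nodes in $\pi_{r-1}$. Let $\lambda^j_{m,r}(\cdot\mid\pi_{r-1})$ be the distribution of its next message, conditioned on its own earlier messages being those in $\pi_{r-1}$. If that event has probability zero, use a fixed default distribution.

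The nodes have independent data and coins. If each node $m$ is cut at $j_m\ell$, the probability of $\pi_r$ is therefore
\begin{equation}\label{eq:product}
\prod_{t\le r}\prod_m\lambda^{j_m}_{m,t}(y_{m,t}\mid\pi_{t-1}).
\end{equation}
Define the sub-probability measures
\[
\Gamma_r(\pi_r)=\prod_{t\le r}\prod_m\ \min_{t\le j\le R+1}\lambda^j_{m,t}(y_{m,t}\mid\pi_{t-1}),
\]
and write $|\Gamma_r|$ for their total mass, with $|\Gamma_0|=1$. By \eqref{eq:product}, $\Gamma_R$ lies below both $\mathbb P^R$ and $\mathbb P^{R+1}$. Hence $\TV(\mathbb P^{R+1},\mathbb P^R)\le1-|\Gamma_R|$. Since $\lambda^r-\min_{j\ge r}\lambda^j\le\sum_{j>r}(\lambda^r-\lambda^j)_+$, the mass lost in round $r$ satisfies
\begin{equation}\label{eq:loss}
|\Gamma_{r-1}|-|\Gamma_r|\le\sum_m\sum_{j=r+1}^{R+1}\ \sum_{\pi}\Gamma_{r-1}(\pi)\,\TV\big(\lambda^j_{m,r}(\cdot\mid\pi),\lambda^r_{m,r}(\cdot\mid\pi)\big).
\end{equation}

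Fix $m$ and $r$. For $j\ge r$, let $\mathbb H^j$ be the transcript distribution when node $m$ is cut at $j\ell$ and all other nodes are cut at $(r-1)\ell$. By \eqref{eq:product}, $\Gamma_{r-1}(\pi)\le\mathbb H^r(\pi)$ for every transcript $\pi$ of $r-1$ rounds. Moreover, pointwise,
\[
\mathbb H^r(\pi)\,|\lambda^j_{m,r}-\lambda^r_{m,r}|\le|\mathbb H^j(\pi)\lambda^j_{m,r}-\mathbb H^r(\pi)\lambda^r_{m,r}|+\lambda^j_{m,r}\,|\mathbb H^j(\pi)-\mathbb H^r(\pi)|.
\]
Summing over $\pi$ and the next message shows that the innermost sum in \eqref{eq:loss} is at most $2\,\TV(\mathbb H^j,\mathbb H^r)$.

In these executions, the map from the slots of node $m$ to the transcript is a mixture of private mechanisms, taken over the data of the other nodes. It is therefore private, and it depends on $s$ only through $s_1,\dots,s_{(r-1)\ell}$. Lemma~\ref{lem:node} with $a=(r-1)\ell$ gives $\E\,\TV(\mathbb H^j,\mathbb H^r)\le\beta$. There are $MR(R+1)/2$ triples $(m,r,j)$, so
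\[
\E\,\TV(\mathbb P^{R+1},\mathbb P^R)\le MR(R+1)\beta\le4MnR^3\ell\,\big(\delta+15n^2(3/4)^{\ell/4}\big).
\]
The term with $\delta$ is at most $1/16$ by \eqref{eq:cond}. For the other term, put $Y=4MnR\ge4$. Then $\ell\le60Y$, $(3/4)^{\ell/4}\le Y^{-11}$ and $60Mn^3R^3\le Y^3$, so this term is at most $60Y^{-7}\le1/16$.
\end{proof}

\subsection{The Excess Risk}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the output $\hat w$, put $\chi_{c,k}=\ip{\phi(u_{c,k})}{\hat w_{c,k}}$. Then $\chi_{c,0}=A$ and $|\chi_{c,k}|\le A$.

Fix a chain $c$. The address $u_{c,K}$ consists of the signs at levels $R\ell+1,\dots,K$. Under $\mathbb P^R$ it is therefore uniform and independent of $\hat w$. By \eqref{eq:code}, the average of $\phi$ over $\mathcal U$ has norm at most $\sqrt{2^{-\ell}+\omega}\le1/8$, so $\E\chi_{c,K}\le A/8$ under $\mathbb P^R$. The true transcript has distribution $\mathbb P^{R+1}$, for which Lemma~\ref{lem:rounds} gives
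\[
\E\chi_{c,K}\le\frac A8+2A\cdot\frac18=\frac{3A}8.
\]

Put $v_{c,k}=[\chi_{c,k-1}-\chi_{c,k}-2\omega A]_+$. Every planted table satisfies $V_{c,k}(\hat w,B)\ge v_{c,k}$. Telescoping along the chain gives
\[
\E\sum_{k=1}^Kv_{c,k}\ge A-\frac{3A}8-2\omega AK=\frac{3A}8.
\]
For each of the $P'$ nonempty types $i$, let $\psi_i$ be $\frac12\sqrt{P'/N}$ times the sum of $v_{c,k}$ over the links of that type. Summing over the $C=N/K$ chains, we obtain
\[
\frac1{P'}\sum_i\E\psi_i\ge\frac{3AC}{16\sqrt{NP'}}=\frac{3D}{32K\sqrt{P'}}\ge\frac D{11K\sqrt{P'}}.
\]
Recall that $F(w^*)=0$ and that every type has weight at least $1/(2P)$. By \eqref{eq:huber} and Jensen's inequality,
\[
\E F(\hat w)-F(w^*)\ge\frac1{2P}\sum_i\E H(\psi_i)\ge\frac{P'}{2P}H\Big(\frac D{11K\sqrt{P'}}\Big)\ge\frac1{4P}\min\Big\{\frac{LD\sqrt{P'}}{11K},\frac{\mu D^2}{121K^2}\Big\}.
\]
In both cases $K\le2R\ell$. In case (b), $P=P'=4$, which gives the stated bound. In case (a), $P\le2n\ell$ and $P'=\min\{P,N\}$ with $N\ge d/(360K^2\ell)$. The two possible values of $P'$ give the second and third terms of the stated minimum, and the smooth term gives the first.
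\end{proof}

\end{document}
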